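# Two-Way Clustering without Normality or Homogeneity: Valid and Shortest Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-way clustered confidence intervals can fail because treatment effects are heterogeneous or because the estimator is not asymptotically normal. This paper gives an interval that survives both problems. Its half-width is $z$ times a conservative standard error, plus $z^2/2$ times the largest singular value of the table of scores. For designs driven by independent cluster and cell shocks, uniform asymptotic coverage needs only a Lyapunov condition. Means, cell patterns and degeneracy are unrestricted. The proof rests on a sharp inequality for Gaussian bilinear forms. A refinement of the standard error attains the shortest length that any valid interval can have at independent Gaussian data, for every pattern of cells.

**Keywords**: *Design-based inference; Two-way clustering; Heterogeneous effects; Degeneracy; Uniform inference*

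**JEL classification**: *C12, C21, C23*

## 1 Introduction

Researchers who cluster on two dimensions usually report a normal critical value times the standard error of Cameron, Gelbach, and Miller (2011), henceforth CGM. This interval can fail for two unrelated reasons. When potential outcomes are fixed and effects vary, the scores have different means, and Xu and Yap (2024) show that CGM can be too small. When the interaction between the two dimensions matters as much as their main effects, the estimator need not be asymptotically normal (Menzel, 2021).

Xu and Yap handle the first problem with CGM2, the sum of the two one-way variances (Davezies, D'Haultfœuille, and Guyonvarch, 2021). They exclude the second by a summability condition, which requires the variance to be of the order of the sum of squared cluster sizes. In a complete table, this condition fails for independent data. It also fails for the two-way fixed effects estimator in their own assignment design when effects are constant. Two questions therefore remain. What interval is valid when nothing is known about heterogeneity or degeneracy? How much longer than the oracle interval must it be?

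The first answer is a formula. Sum the scores within each cell of the $G\times H$ table of clusters, and use the half-width

$$z\times(\text{CGM2 standard error})+\frac{z^2}{2}\times(\text{largest singular value of the table}),$$

where $z$ is the usual normal critical value. Theorem 2.2 shows that this interval has uniform asymptotic coverage under Lyapunov's condition, as in one-way clustering. It involves no tuning parameter, pretest or resampling. The second term is negligible under summability, and without it CGM2 can overreject.

The second answer depends on the pattern of nonempty cells. I place CGM2 in a family of standard errors indexed by one unit vector per cluster, all of which can be used in the formula. Theorem 3.1 shows that at independent Gaussian data, no valid interval of any form is asymptotically shorter than the best member of this family. In a complete table, doubling the variance is unavoidable. In a random layout with five cells per cluster, the optimal variance inflation is 1.11, against 2 for CGM2.

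The paper relates to three strands of literature. The first concerns conservative variance estimation. Harshaw, Middleton, and Sävje (2021) and Klosin and Roth (2026) optimize over quadratic estimators when the design is known, and Tian, Liu, Shi, and Ding (2026) study two-sided experiments. Yap (2026) characterizes the conservative quadratic estimators and improves CGM2 by eigenvalue truncation, noting that truncation is not optimal under two-way dependence alone. The results here concern coverage without normality, and the lower bound applies to all procedures.

The second strand concerns degeneracy (Menzel, 2021; Davezies, D'Haultfœuille, and Guyonvarch, 2025; Hounyo and Lin, 2026; Hounyo, Lin, Song, and Wang, 2026). These procedures are built for arrays whose observations share a mean. To my knowledge, none of them covers unrestricted means and arbitrary patterns of cells.

The third strand concerns tests of singular or curved hypotheses (Glonek, 1993; Drton and Xiao, 2016; Andrews and Mikusheva, 2016). Theorem 2.1 contributes a bound with exactly normal tails for bilinear hypotheses in any dimension.

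## 2 Asymptotic Validity of a Corrected Interval

### 2.1 Setup

Consider a sequence of finite populations of size $M\to\infty$. Unit $i$ belongs to row cluster $g(i)$ and column cluster $h(i)$. I write $c$ for a cluster of either kind, $e=(g,h)$ for a nonempty cell, and $e\ni c$ when $c$ is the row or column of $e$. Their sizes are $M_c$ and $M_e$. Every object may depend on $M$. For matrices, $\|\cdot\|$ is the largest singular value and $\|\cdot\|_F$ is the Frobenius norm. For random variables, $\|\cdot\|_k$ is the $L^k$ norm. Let $z=\Phi^{-1}(1-\alpha/2)$.

Each unit has a scalar score $\psi_i$ with a finite fourth moment. The scores satisfy $\sum_i\mathbb E\psi_i=0$, and their individual means are arbitrary. Let $\Psi$ be the $G\times H$ table with entries $\Psi_e=\sum_{i\in e}\psi_i$ and zeros in empty cells. Put $S=\sum_e\Psi_e$ and $\sigma^2=\mathbb V(S)>0$.

**Assumption 1.** *There are mutually independent shocks $\xi_g$, $\xi_h$, $\xi_e$ such that $\Psi_e$ is a function of $(\xi_g,\xi_h,\xi_e)$ for each $e=(g,h)$.*

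The functions and the laws of the shocks are unknown and may all differ. Assumption 1 is stronger than independence of units that share no cluster. It is satisfied by the sampling scheme of Xu and Yap (2024) and by the assignment mechanism in their Section 5.1.

The influences of the clusters are

$$\Delta_g=\sum_h\big(\Psi_{gh}-\mathbb E[\Psi_{gh}\mid\xi_h]\big),\qquad \Delta_h=\sum_g\big(\Psi_{gh}-\mathbb E[\Psi_{gh}\mid\xi_g]\big).$$

To define the standard error, attach a nonrandom unit vector $u_c$ to each cluster, with $r_e:=\langle u_g,u_h\rangle>-1$ for every cell. Let

$$v_e=\frac{u_g+u_h}{1+r_e},\qquad \mathrm{se}_u(\Psi)=\Big\|\sum_e\Psi_ev_e\Big\|,\qquad \mathrm{hw}_u(\Psi)=z\,\mathrm{se}_u(\Psi)+\frac{z^2}{2}\|\Psi\|. \tag{1}$$

Note that $\langle v_e,u_g\rangle=\langle v_e,u_h\rangle=1$ and $\|v_e\|^2=2/(1+r_e)$. The half-width $\mathrm{hw}_u$ is a norm on tables.

Orthonormal vectors give $\mathrm{se}_u^2=\sum_g(\sum_h\Psi_{gh})^2+\sum_h(\sum_g\Psi_{gh})^2$, which is CGM2. Giving all clusters in a connected component the same vector, with different components orthogonal, yields one-way clustering on components. Appendix B shows that $\mathbb E\,\mathrm{se}_u^2\ge\sigma^2$ for every choice of vectors.

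**Assumption 2.** $\displaystyle\Lambda:=\sigma^{-4}\sum_{c,c'}\|\Delta_c\|_4^2\,\|\Delta_{c'}\|_4^2\,\langle u_c,u_{c'}\rangle^2\to0$.

For CGM2 this is Lyapunov's condition, $\sum_c\mathbb E\Delta_c^4/\sigma^4\to0$. It prevents a few clusters from dominating. It does not make $S$ asymptotically normal.

### 2.2 An Inequality for Gaussian Bilinear Forms

Without summability, $S$ behaves like a linear plus a bilinear form in Gaussian variables. The standard error then bounds the length of the gradient of that form at the realized point, which can be much smaller than $\sigma$. The first theorem says what must be added.

**Theorem 2.1.** *Let $x$ and $y$ be independent standard normal vectors of any dimensions, and let $f=a'x+b'y+x'Cy$. For every $t\ge0$,*

$$\mathbb P\Big(|f|>t\,\|\nabla f(x,y)\|+\frac{t^2}{2}\|C\|\Big)\le2\Phi(-t). \tag{2}$$

*Equality holds when $C=0$ and $f\not\equiv0$. The statement is false if $1/2$ is replaced by a smaller constant.*

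The proof reduces the problem to the plane and then compares the event with a strip on each circle around the origin. The reduction conditions along directions in which $f$ stays zero. It is a two-step analogue of the localization that Klartag (2018) uses for complex zero sets.

### 2.3 Coverage

**Theorem 2.2.** *Under Assumptions 1 and 2, for any random sequence $\epsilon_M=o_p(\sigma)$,*

$$\liminf_{M\to\infty}\mathbb P\big(|S|\le\mathrm{hw}_u(\Psi)+\epsilon_M\big)\ge1-\alpha .$$

**Remark 1.** The theorem holds along every sequence, so it is uniform. With $\epsilon_M=0$, coverage is at least $1-\alpha-\varpi(\Lambda)$, where $\varpi$ depends only on $\alpha$ and tends to zero at zero. No bound is placed on the means, or on components of the scores that cancel in $S$.

**Remark 2.** Example B.1 satisfies both assumptions with all means equal to zero. In it, CGM2 tests at nominal levels 5%, 1% and 0.1% have limiting rejection rates above 5.3%, 3.4% and 2.2%. Some correction is therefore needed. The same example shows that no coefficient below $1/2$ in (1) works at all levels.

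The correction costs nothing under the conditions of Xu and Yap (2024).

**Proposition 2.1.** *If $\max_i\mathbb E\psi_i^4=O(1)$, $\sum_cM_c^2=O(\sigma^2)$ and $\max_cM_c^2=o(\sigma^2)$, then $\|\Psi\|=o_p(\sigma)$.*

Suppose a scalar parameter solves $\sum_i\mathbb E\psi_i(\theta^*)=0$. By Theorem 2.2, the set $\{\theta:|S(\theta)|\le\mathrm{hw}_u(\Psi(\theta))\}$ is a valid confidence set whenever the assumptions hold at $\theta^*$.

For a vector M-estimator, let $m_i$ be the score, $R_i$ the sampling indicator, and $L$ the average Hessian of the sampled objective, with estimate $\hat L$. For a fixed vector $a$, set $\psi_i=a'L^{-1}R_im_i(\theta^*)$. Let $\hat\Psi$ be the table of $a'\hat L^{-1}R_im_i(\hat\theta)$.

**Corollary 2.1.** *Under Assumptions 1 and 2 and Assumption A.1 in Appendix A, the interval $a'\hat\theta\pm\mathrm{hw}_u(\hat\Psi)/M$ covers $a'\theta^*$ with asymptotic probability at least $1-\alpha$.*

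## 3 Shortest Valid Intervals

I now ask how to choose the vectors, and whether another method could do better. The researcher observes a table $Y$ of cell totals and wants an interval for $\theta=\sum_e\mathbb EY_e$. With $\hat\theta=\sum_eY_e$ and $\omega_e=M_e/M$, the proposed interval is

$$I_u=\hat\theta\pm\mathrm{hw}_u(Y-\hat\theta\omega).$$

Fix weights $p_c$ with $\sum_cp_c=1$, $\max_cp_c\to0$ and $p_c\ge M_c/(4M)$. Let $\mathcal P_M(K)$ contain the laws of $Y$ that satisfy Assumption 1 and

$$\|\Delta_c\|_4^2\le Kp_c\,\sigma^2\quad\text{for all }c,$$

where $\sigma^2=\mathbb V(\hat\theta)>0$. The means are unrestricted. One choice of $p_c$ is the average of $M_c/(2M)$ and $M_c^2/\sum_{c'}M_{c'}^2$, which accommodates both independent units and summability. A possibly randomized interval is *honest* if, for every $K$, its worst-case coverage over $\mathcal P_M(K)$ has lower limit at least $1-\alpha$.

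Let $\varepsilon(u)=\|\sum_cp_cu_cu_c'\|$. A sequence of choices of vectors is *diffuse* if $\varepsilon(u)/\min_e(1+r_e)^2\to0$. Define

$$\kappa=\inf_{u\text{ diffuse}}\ \limsup_{M\to\infty}\ \sum_e\omega_e\,\frac{2}{1+\langle u_g,u_h\rangle}. \tag{3}$$

The aim in (3) is to align the vectors of clusters that share cells while keeping the whole collection spread out. Orthonormal vectors are diffuse, so $1\le\kappa\le2$.

Length is evaluated at a benchmark with no heterogeneity in means,

$$Y_e=M_e(\zeta_g+\zeta_h)+\sqrt{M_e}\,Z_e. \tag{4}$$

Here the $Z_e$ are standard normal, the $\zeta_c$ are centered normal, and all are independent. Suppose that (4) lies in $\mathcal P_M(K)$ for some $K$, and that the idiosyncratic share of the variance, $M/\sigma^2$, converges to $\phi$.

**Theorem 3.1.**

*(1) For every diffuse $u$, the interval $I_u$ is honest.*

*(2) Suppose an honest interval has length at most $2z\sigma\sqrt b$ with probability tending to one under (4). Then $b\ge1+\phi(\kappa-1)$.*

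*(3) There is a diffuse $u$ for which $I_u$ has length at most $2z\sigma(\sqrt\kappa+o_p(1))$ under (4) with $\zeta\equiv0$.*

Independent data have $\phi=1$, so parts (2) and (3) match. Thus $\kappa$ is the exact variance inflation needed for robustness. The least favorable laws in the proof are additive and Gaussian. The inflation is therefore due to heterogeneous means alone, and protection against non-normal limits adds nothing to it.

**Remark 3.** The criterion in (3) is convex in the Gram matrix of the vectors. Optimal vectors come from the convex program (C.6) with a slowly growing penalty, after the small adjustment described there. They use only the cluster labels.

**Remark 4.** The lower bound allows the interval to depend on any nonrandom attributes, so covariate adjustment cannot remove the inflation. The bound does not cover procedures that exploit a known assignment law.

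## 4 Clustering in Practice

### 4.1 Product Assignment

Let $X_i=A_{g(i)}B_{h(i)}$, where the $A_g$ and $B_h$ are independent Bernoulli variables with known means $\mu_A,\mu_B\in(0,1)$. This is the design in Section 5.2 of Xu and Yap (2024). With fixed potential outcomes $y_i(\cdot)$, consider

$$\psi_i(\tau)=(A_{g(i)}-\mu_A)(B_{h(i)}-\mu_B)\big(y_i(X_i)-\tau X_i\big).$$

Its mean is a constant multiple of $y_i(1)-y_i(0)-\tau$, so it identifies the average treatment effect in any layout.

Each $\Delta_g$ is $A_g-\mu_A$ times an affine function of the $B_h$, so its kurtosis is bounded, and likewise for $\Delta_h$. Also $\sum_c\mathbb E\Delta_c^2\le2\sigma^2$. The corrected CGM2 confidence set is therefore valid for arbitrary potential outcomes as soon as $\max_c\mathbb E\Delta_c^2/\sigma^2\to0$.

With constant effects, $S=\sum_e(A_g-\mu_A)(B_h-\mu_B)y_e$, where $y_e=\sum_{i\in e}y_i(0)$. The condition then says that each row and column carries a vanishing share of $\sum_ey_e^2$. If the table $(y_e)$ has rank one, $S/\sigma$ converges to a product of two normals, and the confidence set remains valid.

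### 4.2 Regular Layouts

Suppose each cell has one unit, each row has $d_G$ cells, each column has $d_H$ cells, and $G,H\to\infty$. Take $p_c=M_c/(2M)$. Let $\rho_M$ be the second singular value of the 0–1 table of cells, divided by $\sqrt{d_Gd_H}$. It is the maximal correlation between a unit's two labels.

View the clusters as vertices of a graph whose edges are the cells. Let $P_c$ be the law of the endpoint of a non-backtracking random walk from $c$, with length uniform on $\{1,\dots,\ell\}$. The *walk vectors* are $u_c=(\sqrt{P_c(c')})_{c'}$, with $\ell\to\infty$ and $\ell=o(\log M)$. The construction adapts the Alon–Boppana argument (Nili, 1991).

**Proposition 4.1.** *Suppose $\limsup\rho_M\le\rho$, where either*

*(i) $\rho=0$ and $u$ is orthonormal, or*

*(ii) $d_G,d_H\ge2$ are fixed, $\rho=(\sqrt{d_G-1}+\sqrt{d_H-1})/\sqrt{d_Gd_H}$, and $u$ consists of walk vectors.*

*Then $\kappa=2/(1+\rho)$. Moreover, $I_u$ is honest and attains the bound in Theorem 3.1(2) at every benchmark (4) in which $\mathbb V(\zeta_c)$ is constant within each dimension.*

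Case (i) includes complete tables, where corrected CGM2 is therefore optimal. For $d_G,d_H\ge3$, a uniformly random layout satisfies $\rho_M\le\rho+o(1)$ with probability tending to one, for the $\rho$ of case (ii) (Brito, Dumitriu, and Harris, 2022). Better connected layouts are more costly, much as expansion obstructs the construction of network clusters in Leung (2023).

**Table 1: Limiting Variance Inflation at Independent Data in Random Layouts**

| Cells per cluster | CGM2 | Eigenvalue truncation | Walk vectors (optimal) |
|---|---|---|---|
| 3 | 2 | at least 1.33 | 1.03 |
| 5 | 2 | at least 1.60 | 1.11 |
| 10 | 2 | at least 1.80 | 1.25 |
| 50 | 2 | at least 1.96 | 1.56 |

## 5 Conclusion

Design-based inference with two-way clustering needs neither homogeneous effects nor a normal limit. Adding $z^2/2$ times the largest singular value of the score table to the CGM2 half-width is enough when no cluster dominates. In complete tables the resulting length cannot be improved at Gaussian random effects laws. In sparse layouts, correlated cluster vectors remove all the excess that can be removed at independent Gaussian data.

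The interval can be conservative in non-normal regimes, and I do not claim that it is shortest there. Three or more clustering dimensions, a small number of clusters, and finite-sample performance are left for future work.

## Appendix A: Regularity Conditions

**Assumption A.1.**

(i) $\sum_iR_im_i(\hat\theta)=0$ and $\sum_i\mathbb E[R_im_i(\theta^*)]=0$.

(ii) $\sum_iR_i\{m_i(\hat\theta)-m_i(\theta^*)\}=M(L+o_p(1))(\hat\theta-\theta^*)$ and $\hat L=L+o_p(1)$, where $L$ is nonrandom and $\|L^{-1}\|=O(1)$.

(iii) $\|m_i(\theta)-m_i(\theta^*)\|\le b_i\|\theta-\theta^*\|$, with $\max_i\mathbb Eb_i^2=O(1)$.

(iv) $\sum_{e,e'}M_eM_{e'}|\langle v_e,v_{e'}\rangle|=o(M^2)$.

(v) For each coordinate of $R_im_i(\theta^*)$, the total and the half-width of its table are $O_p(\sigma)$.

For CGM2, condition (iv) is Assumption 4 of Xu and Yap (2024). Condition (v) requires that no score coordinate be on a larger scale than the combination of interest. It holds for CGM2 under summability and bounded fourth moments, but it is a real restriction otherwise. Test inversion for a scalar parameter does not use Assumption A.1.

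## Appendix B: Supplementary Material

**Example B.1.** Take a complete $G\times G$ table and independent fair signs $\xi_g,\xi_h$. Set

$$\Psi_{gh}=(\xi_g+m/\sqrt G)(\xi_h+m/\sqrt G)-m^2/G.$$

All means are zero, and $\Lambda=O(1/G)$ for orthonormal $u$. With $w\sim N((m,m)',I_2)$,

$$G^{-1}\big(S,\ \mathrm{se}_u,\ \|\Psi\|\big)\overset d\to\big(w_1w_2-m^2,\ \|w\|,\ 1\big).$$

For $m=\sqrt2$, the CGM2 test rejects in the limit whenever $2-\|w\|^2/2>z\|w\|$, that is, whenever $\|w\|<\sqrt{z^2+4}-z$. Put $q=(\sqrt{z^2+4}-z)^2/2$. The first two terms of the Poisson series for the noncentral chi-square law bound this probability below by

$$e^{-2}\{3(1-e^{-q})-2qe^{-q}\}.$$

This gives the figures in Remark 2.

Now replace the coefficient $1/2$ by $k\in[0,1/2)$, and take $m^2=k'z^2$ with $k<k'<1/2$. For large $z$, the event $\|w\|\le1$ implies $|w_1w_2-m^2|>z\|w\|+kz^2$. Its probability is $\exp\{-k'z^2+O(z)\}$, which eventually exceeds $2\Phi(-z)$.

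**Bias of the standard error.** Define the matrices $k_e=(u_gu_h'-u_hu_g')/\{\sqrt2(1+r_e)\}$. For $e=(g,h)$ and $e'=(g,h')$, possibly equal,

$$\langle v_e,v_{e'}\rangle=1+\frac{\langle u_h,u_{h'}\rangle-r_er_{e'}}{(1+r_e)(1+r_{e'})}=1+\operatorname{tr}(k_e'k_{e'}).$$

The outer equality also holds for cells in one column, and all other pairs of cells are uncorrelated. With $\mu_e=\mathbb E\Psi_e$, it follows that

$$\mathbb E\,\mathrm{se}_u^2=\sigma^2+\Big\|\sum_e\mu_ev_e\Big\|^2+\mathbb E\Big\|\sum_e(\Psi_e-\mu_e)k_e\Big\|_F^2 .$$

**Derivation for Table 1.** Eigenvalue truncation uses the positive part of the CGM weight matrix. That matrix has trace $M$. It has eigenvalue $-1$ on tables with zero row and column sums, a space of dimension at least $M-G-H$. Its positive part therefore has trace at least $M(2-1/d_G-1/d_H)$. The last column of the table is $2/(1+\rho)$.

## Appendix C: Proofs

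### C.1 Proofs for Section 2

**Proof of Theorem 2.1.** The equality case is immediate, and sharpness is shown in Example B.1. It remains to prove (2).

*Reduction to the plane.* Choose a unit vector $p$ with $a\in\mathbb Rp$, and decompose $x=x_1p+x^\perp$ orthogonally. Choose a unit vector $q$, depending only on $x^\perp$, with $b+C'x^\perp\in\mathbb Rq$, and decompose $y=y_1q+y^\perp$. Given $(x^\perp,y^\perp)$, the vector $w=(x_1,y_1)$ is standard normal. Since $a'x^\perp=0$ and $(b+C'x^\perp)'y^\perp=0$, there is no constant term in

$$f=L(w)+Q(w),\qquad L\text{ linear},\quad Q(w)=\gamma x_1y_1,\quad|\gamma|=|p'Cq|\le\|C\|.$$

The gradient in $w$ is no longer than the full gradient. Call $w$ *accepted* if $|f(w)|\le t\|\nabla f(w)\|+|\gamma|t^2/2$.

It suffices to show that on each circle $\|w\|=R$, the accepted set has at least the angular measure of $\{|x_1|\le t\}$. If $R\le t$, the whole circle is accepted, because $f(w)=\nabla f(w)'w-Q(w)$.

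*A circle with $R>t$.* Put $\beta=\arcsin(t/R)$ and $k=\cos\beta$. The required angular measure is $4\beta$. Let $A$ and $B=|\gamma|R^2/2$ be the maxima of $L$ and $Q$ on the circle, so that $B(1-k^2)=|\gamma|t^2/2$.

Let $w_0$ lie on the circle, and let $w_0^\perp$ be its rotation by a right angle. Then $Q(w_0^\perp)=-Q(w_0)$. For $w=w_0\cos\vartheta+w_0^\perp\sin\vartheta$, expanding $f(w_0\cos\vartheta)$ around $w$ gives

$$f(w)=\sin\vartheta\;\nabla f(w)'w_0^\perp+L(w_0)\cos\vartheta+Q(w_0).$$

For $|\vartheta|\le\beta$, the first term is at most $t\|\nabla f(w)\|$ in absolute value. Hence the arc of half-angle $\beta$ around $w_0$ is accepted if

$$|sL(w_0)+Q(w_0)|\le B(1-k^2)\quad\text{for all }s\in[k,1]. \tag{C.1}$$

Every zero of $f$ on the circle satisfies (C.1), because the left side then equals $(1-s)|Q(w_0)|\le B(1-k)$.

*Case $A\le B$.* If $B=0$, then $f\equiv0$. Otherwise $f\ge0$ at the two maxima of $Q$ and $f\le0$ at its two minima. Each of the four quarter circles between these points contains a zero. So every gap between consecutive zeros has angle $l\le\pi$. The unaccepted part of such a gap has angle at most $(l-2\beta)_+\le l(1-2\beta/\pi)$. Summing over gaps, the unaccepted measure is at most $2\pi-4\beta$.

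*Case $A>B$.* The function $L$ vanishes at two antipodal points, at which $Q$ has a common value. Replacing $f$ by $-f$ if needed, assume this value is nonnegative. Choose the angular coordinate so that $L=-A\sin\varphi$. Then $f\ge0$ at $\varphi=0$ and at $\varphi=\pi$.

Either $f$ has a zero in $[0,\pi/2-\beta]$, or $f>0$ at the right endpoint. In the second case $L=-Ak$ at that endpoint, and for $s\in[k,1]$,

$$0<L+Q\le sL+Q\le B-Ak^2\le B(1-k^2).$$

So some point of $[0,\pi/2-\beta]$ satisfies (C.1). By the same argument, so does some point of $[\pi/2+\beta,\pi]$. The angle between these two points lies in $[2\beta,\pi]$. Their accepted arcs therefore have disjoint interiors and total measure $4\beta$. ∎

The next lemma is what allows the means and the cancelling components of the scores to be unrestricted.

**Lemma C.1.** *For each $M$, let $(T_g,w_g)$ be independent across $g$, where $T_g$ is an integrable random vector and $w_g$ is a centered scalar. Let $u_g$ be fixed unit vectors. Put $T=\sum_gT_g$, $W=\sum_gw_gu_g$ and $D_g=\langle u_g,T_g-\mathbb ET_g\rangle$. Suppose*

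$$\sum_g\mathbb ED_g^2=O(1),\qquad\sum_g\mathbb E(w_g^4+D_g^4)\to0,\qquad\varepsilon:=\Big\|\sum_g\mathbb E[w_g^2]\,u_gu_g'\Big\|\to0 .$$

*Then, for each fixed $L$,*

$$\Big(\langle T,W\rangle-\sum_g\mathbb E[w_gD_g]\Big)1\{\|T\|\le L\}\overset p\to0 .$$

**Proof.** Let $\tilde T_g$ be an independent copy of $T_g$, and put $A=\sum_g\mathbb E\min(\|T_g-\tilde T_g\|^2,1)$. By passing to subsequences, assume that either $A\to\infty$ or $A=O(1)$.

*Case $A\to\infty$.* This follows Esseen's (1968) method for concentration functions. Let $\mathbf Z$ be an independent standard normal vector. A characteristic function satisfies $|\varphi|\le\exp\{-(1-|\varphi|^2)/2\}$, so

$$\mathbb Ee^{-\|T\|^2/2}=\mathbb Ee^{i\langle \mathbf Z,T\rangle}\le\mathbb E\exp\Big\{-\frac12\sum_g\mathbb E\big[1-\cos\langle \mathbf Z,T_g-\tilde T_g\rangle\mid \mathbf Z\big]\Big\}.$$

The exponent is $-A/2$ times an average over vectors $x$ of $(1-\cos\langle \mathbf Z,x\rangle)/\min(\|x\|^2,1)$. By Jensen's inequality, the right side is at most

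$$\sup_{s>0}\mathbb E\exp\Big\{-\frac A2\cdot\frac{1-\cos sZ}{\min(s^2,1)}\Big\},\qquad Z\sim N(0,1).$$

The ratio inside is below $\eta^2$ only if $sZ$ lies within $O(\eta\min(s,1))$ of $2\pi\mathbb Z$. This event has probability $O(\eta)$ uniformly in $s$. The supremum thus tends to zero, and $\mathbb P(\|T\|\le L)\to0$.

*Case $A=O(1)$.* There are constant vectors $t_g$ with $\sum_g\mathbb E\min(\|T_g-t_g\|^2,1)\le A$. Shift each $t_g$ along $u_g$ so that $\langle u_g,T_g-t_g\rangle=D_g$. This raises the sum by at most $\sum_g\mathbb ED_g^2$.

Let $I_g=1\{\|T_g-t_g\|>1\}$. For the $O(1)$ indices with $\mathbb EI_g>1/2$, redefine $I_g\equiv1$. Then $\pi_g=\mathbb EI_g$ satisfies $\sum_g\pi_g=O(1)$. Let $U_g$ be $(T_g-t_g)(1-I_g)$ minus its mean, and let $U=\sum_gU_g$. We have $\mathbb E\|U\|^2=O(1)$, and $T-U$ equals a constant plus $\sum_g(T_g-t_g)I_g$.

First consider $\langle U,W\rangle$. Its off-diagonal part $\sum_{g\ne g'}w_g\langle u_g,U_{g'}\rangle$ has second moment at most $2\varepsilon\,\mathbb E\|U\|^2\to0$. On the diagonal, $\langle u_g,U_g\rangle=D_g-D_gI_g+\mathbb E[D_gI_g]$. By Hölder's inequality, the last two terms contribute at most $2\sum_g\|w_g\|_4\|D_g\|_4\pi_g^{1/2}\to0$ in $L^1$. Also $\mathbb V(\sum_gw_gD_g)\to0$. Hence

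$$\langle U,W\rangle=\sum_g\mathbb E[w_gD_g]+o_p(1).$$

Next consider $\langle T-U,W\rangle$. Set $w_g^*=w_g$ when $I_g=0$. When $I_g=1$, let $w_g^*$ be an independent draw from the law of $w_g$ given $I_g=0$. For the exceptional indices, set $w_g^*=0$. Then $W^*=\sum_gw_g^*u_g$ is independent of $T-U$, and its covariance matrix has norm at most $2\varepsilon$. Moreover,

$$\mathbb E\|W-W^*\|\le3\sum_g\|w_g\|_4\,\pi_g^{3/4}\to0,$$

which also gives $\|\mathbb EW^*\|\to0$. Therefore $\langle T-U,W\rangle=o_p(1)\|T-U\|$. On $\{\|T\|\le L\}$ we have $\|T-U\|=O_p(1)$, which completes the proof. ∎

Because the lemma holds along every sequence, it holds uniformly. It can therefore be applied to conditional laws whose hypotheses hold in probability.

**Proof of Theorem 2.2.** Normalize $\sigma=1$. The diagonal terms of $\Lambda$ give $\sum_c\mathbb E\Delta_c^4\le\Lambda$. Let $\mathcal F_G$ and $\mathcal F_H$ be generated by the row shocks and the column shocks.

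*Step 0: decomposition.* Write $\Psi_e=\mu_e+\Psi_e^G+\Psi_e^H+\Psi_e^{GH}+\Psi_e^0$, where $\mu_e=\mathbb E\Psi_e$ and

$$\Psi_e^G=\mathbb E[\Psi_e\mid\xi_g]-\mu_e,\qquad\Psi_e^H=\mathbb E[\Psi_e\mid\xi_h]-\mu_e,\qquad\Psi_e^0=\Psi_e-\mathbb E[\Psi_e\mid\xi_g,\xi_h].$$

By orthogonality, $\sum_g\mathbb E\Delta_g^2\le1$ and $\sum_h\mathbb E\Delta_h^2\le1$.

Let $\mathcal H_G$ be the Hilbert space of square-integrable sums $\sum_gf_g(\xi_g)$ with centered terms, and define $\mathcal H_H$ likewise. The interaction lies in $\mathcal H_G\otimes\mathcal H_H$, so it has a singular value decomposition

$$\sum_e\Psi_e^{GH}=\sum_{j\ge1}\lambda_jx_jy_j,\qquad x_j=\sum_gx_{jg}(\xi_g),\quad y_j=\sum_hy_{jh}(\xi_h).$$

Here $(x_j)$ and $(y_j)$ are orthonormal, $\lambda_1\ge\lambda_2\ge\dots\ge0$, and $\sum_j\lambda_j^2\le1$. I separate the large singular values from an approximately normal remainder, as in de Jong (1987) and Menzel (2021).

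Pass to a subsequence along which the noncoverage probability tends to its upper limit and $\lambda_1$ converges. Fix $\delta\in(0,1)$. Pass to a further subsequence along which $J=\#\{j:\lambda_j>\delta\}$ is constant. For $1\le j\le J$, let $a_j=\mathbb E[Sx_j]$ and $b_j=\mathbb E[Sy_j]$. Define

$$x_{0g}=\Delta_g-\sum_{j=1}^J(a_j+\lambda_jy_j)x_{jg},\qquad y_{0h}=\mathbb E[\Delta_h\mid\xi_h]-\sum_{j=1}^Jb_jy_{jh}.$$

Let $x_0$ and $y_0$ be their sums, with standard deviations $a_0$ and $b_0$. Then

$$S=x_0+y_0+\sum_{j=1}^J(a_jx_j+b_jy_j+\lambda_jx_jy_j).$$

The counterpart of the squared gradient is

$$V=a_0^2+b_0^2+\sum_{j=1}^J\big\{(a_j+\lambda_jy_j)^2+(b_j+\lambda_jx_j)^2\big\}.$$

We have $\mathbb EV=1+\sum_{j\le J}\lambda_j^2\le2$, and $V=1$ if $J=0$.

For $1\le j\le J$, we have $\lambda_jx_{jg}=\mathbb E[\Delta_gy_j\mid\xi_g]$, so $\delta^2x_{jg}^2\le\mathbb E[\Delta_g^2\mid\xi_g]$. The same bound holds for $y_{jh}$, and it gives $\mathbb Ey_j^4=O(1)$. Since $y_j$ and $x_{jg}$ are independent, there is a constant $C_\delta$ with

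$$\|x_{jg}\|_4\le C_\delta\|\Delta_g\|_4,\qquad\|y_{jh}\|_4\le C_\delta\|\Delta_h\|_4,\qquad0\le j\le J. \tag{C.2}$$

Given $\mathcal F_H$, the vectors $(x_{0g},\dots,x_{Jg})$ are centered and independent across $g$. Their sum has conditional covariance $\operatorname{diag}(v_0,1,\dots,1)$, where $v_0=\mathbb E[x_0^2\mid\mathcal F_H]$. I claim that

$$\|v_0-a_0^2\|_2\le4\delta+o(1). \tag{C.3}$$

To see this, let $\Pi$ be the projection in $\mathcal H_G$ onto the orthogonal complement of $x_1,\dots,x_J$. Put $\bar a=\Pi\sum_e\Psi_e^G$ and $\mathbf z_h=\Pi\sum_g\Psi^{GH}_{gh}(\cdot,\xi_h)$. Then

$$v_0=\Big\|\bar a+\sum_h\mathbf z_h\Big\|_{\mathcal H_G}^2+\sum_h\sum_g\mathbb E[(\Psi^0_{gh})^2\mid\xi_h].$$

The $\mathbf z_h$ are independent centered elements of $\mathcal H_G$. The covariance of their sum has eigenvalues $\lambda_j^2$, $j>J$. Both $\|\mathbf z_h\|^2$ and the $h$th term of the last sum are at most $\mathbb E[\Delta_h^2\mid\xi_h]$. It follows that

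$$\mathbb V\Big(\Big\|\sum_h\mathbf z_h\Big\|^2\Big)\le\Lambda+2\sum_{j>J}\lambda_j^4\le\Lambda+2\delta^2,\qquad\mathbb V\Big\langle\bar a,\sum_h\mathbf z_h\Big\rangle\le\delta^2,$$

and that the last sum has variance at most $\Lambda$. Since $\mathbb Ev_0=a_0^2$, this proves (C.3).

*Step 1: an infeasible bound.* Along a further subsequence, all coefficients converge and $(y_0,\dots,y_J,v_0)$ converges in law. By (C.2) and Lyapunov's theorem, the limits of $y_0,\dots,y_J$ are independent normals. Applying the same theorem given $\mathcal F_H$, the vector $(x_0,\dots,x_J)$ converges jointly with them to $(\sqrt{v_0}Z_0,Z_1,\dots,Z_J)$. The $Z_j$ are independent standard normals, independent of the limit of $(y_0,\dots,y_J,v_0)$.

By (C.3), replacing $\sqrt{v_0}$ by $a_0$ changes the limit of $S$ by a variable with second moment at most $4\delta$. After this replacement, the limit of $S$ has the form in Theorem 2.1, with squared gradient equal to the limit of $V$. By the portmanteau theorem, for all $t,\eta>0$,

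$$\limsup\mathbb P\big(|S|\ge t\sqrt V+t^2\lambda_1/2+\eta\big)\le2\Phi(-t)+4\delta/\eta^2. \tag{C.4}$$

*Step 2: the standard error bounds $\sqrt V$.* Let $T=\sum_e\Psi_ev_e$. For $0\le j\le J$, define $W_j^G=\sum_gx_{jg}u_g$ and $W_j^H=\sum_hy_{jh}u_h$.

Given $\mathcal F_H$, the vectors $T_g=\sum_h\Psi_{gh}v_{gh}$ are independent, and $D_g=\Delta_g$ because $\langle u_g,v_{gh}\rangle=1$. By (C.2) and the Cauchy–Schwarz inequality,

$$\mathbb E\Big\|\sum_g\mathbb E[x_{jg}^2\mid\mathcal F_H]\,u_gu_g'\Big\|_F^2\le C_\delta^4\Lambda\to0 .$$

So Lemma C.1 applies given $\mathcal F_H$. It applies in the same way to the columns given $\mathcal F_G$. On $\{\|T\|\le L\}$, up to $o_p(1)$ terms, it gives $\langle T,W_j^G\rangle=\mathbb E[Sx_j\mid\mathcal F_H]$ and $\langle T,W_j^H\rangle=\mathbb E[Sy_j\mid\mathcal F_G]$. These conditional expectations are

$$\mathbb E[Sx_j\mid\mathcal F_H]=a_j+\lambda_jy_j,\qquad\mathbb E[Sy_j\mid\mathcal F_G]=b_j+\lambda_jx_j\qquad(j\ge1),$$

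$$\mathbb E[Sx_0\mid\mathcal F_H]=v_0,\qquad\mathbb E[Sy_0\mid\mathcal F_G]=b_0^2+\chi,$$

where $\chi=\sum_{j>J}\lambda_j\mathbb E[y_jy_0]x_j$ satisfies $\|\chi\|_2\le\delta$.

The norms of the $W_j^G$ and $W_j^H$ are $O_p(1)$. Applying the lemma with these vectors in place of $T$ shows that the two families have Gram matrices $\operatorname{diag}(v_0,1,\dots,1)+o_p(1)$ and $\operatorname{diag}(b_0^2,1,\dots,1)+o_p(1)$. Each $W_k^H$ is $\mathcal F_H$-measurable. Given $\mathcal F_H$, each $W_j^G$ is centered and its covariance has norm $o_p(1)$. Thus $\langle W_j^G,W_k^H\rangle=o_p(1)$.

Now take

$$W=W_0^G+W_0^H+\sum_{j=1}^J\big\{(a_j+\lambda_jy_j)W_j^G+(b_j+\lambda_jx_j)W_j^H\big\}.$$

On $\{\|T\|\le L\}$,

$$\mathrm{se}_u^2=\|T\|^2\ge2\langle T,W\rangle-\|W\|^2=V+(v_0-a_0^2)+2\chi+o_p(1).$$

On the complement, $\mathrm{se}_u^2\ge V$ unless $V>L^2$, which has probability at most $2/L^2$. Let $L\to\infty$ and use (C.3). For every $\eta>0$,

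$$\limsup\mathbb P(V-\mathrm{se}_u^2>\eta)\le36\delta^2/\eta^2. \tag{C.5}$$

*Step 3: $\|\Psi\|\ge\lambda_1-o_p(1)$.* This is trivial if $\lambda_1\to0$. Otherwise, the argument for (C.2) bounds $\|x_{1g}\|_4$ and $\|y_{1h}\|_4$ by constant multiples of $\|\Delta_g\|_4$ and $\|\Delta_h\|_4$. Let $\mathbf x=(x_{1g})_g$ and $\mathbf y=(y_{1h})_h$. Their squared norms tend to one in $L^2$, and their largest coordinate variances tend to zero. Split the table as $\Psi=N+E$, where $N=\mu+\Psi^G+\Psi^H$ and $E=\Psi^{GH}+\Psi^0$.

We have $\mathbb E\|E\|_F^2\le1$ and $\mathbb E[\mathbf x'E\mathbf y]=\lambda_1$. The variance of a two-way dependent sum is at most the sum of the second moments of its row and column totals. For $\mathbf x'E\mathbf y$, the total of row $g$ has second moment at most

$$\mathbb E\Big[x_{1g}^2\|\mathbf y\|^2\sum_hE_{gh}^2\Big]\le\|x_{1g}\|_4^2\,(\mathbb E\|\mathbf y\|^4)^{1/2}\,\Big\|\sum_hE_{gh}^2\Big\|_2 .$$

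Given $\xi_g$, the $E_{gh}$ are independent and centered, with sum $\Delta_g-\mathbb E[\Delta_g\mid\xi_g]$. Hence $\|\sum_hE_{gh}^2\|_2\le\|\sum_hE_{gh}\|_4^2\le4\|\Delta_g\|_4^2$. Columns are treated in the same way. Thus $\mathbb V(\mathbf x'E\mathbf y)=O(\Lambda)$, and $\mathbf x'E\mathbf y=\lambda_1+o_p(1)$.

To handle $N$, fix $L,\eta>0$ and let $\mathcal E=\{\|N\|\le L,\ |\mathbf x'N\mathbf y|>\eta\}$. Let $N^*$ be computed from the same row shocks and an independent copy of the column shocks. By conditional independence,

$$\mathbb P(\mathcal E)^2\le\mathbb E\big[\mathbb P(\mathcal E\mid\mathcal F_G)^2\big]\le\mathbb P(\mathcal E,\ \|N^*\|\le L).$$

Write $\mathbf x'N\mathbf y=\mathbf x'N^*\mathbf y+\mathbf x'(N-N^*)\mathbf y$. The vector $\mathbf y$ is independent of $(\mathbf x,N^*)$, and $\mathbf x$ is independent of $(\mathbf y,N-N^*)$. Therefore

$$\mathbb E\big[(\mathbf x'N^*\mathbf y)^2;\ \|N^*\|\le L\big]\le L^2\max_h\mathbb Ey_{1h}^2\to0,$$

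$$\mathbb E\big[(\mathbf x'(N-N^*)\mathbf y)^2;\ \|N-N^*\|\le2L\big]\le4L^2\max_g\mathbb Ex_{1g}^2\to0 .$$

So $\mathbb P(\mathcal E)\to0$. On $\{\|\Psi\|\le1\}$ we have $\|N\|\le1+\|E\|_F=O_p(1)$. On that event, then,

$$\|\Psi\|\ge\frac{\mathbf x'\Psi\mathbf y}{\|\mathbf x\|\,\|\mathbf y\|}=\lambda_1-o_p(1).$$

On the complement, $\|\Psi\|>1\ge\lambda_1$.

*Step 4: conclusion.* Either $\lambda_1$ has a positive limit, or eventually $J=0$ and $V=1$. In both cases $\sqrt V+\lambda_1$ is eventually bounded below by a positive constant that does not depend on $\delta$. Fix $t\in(0,z)$. There is then $\eta>0$, not depending on $\delta$, such that eventually

$$z\sqrt V+z^2\lambda_1/2\ge t\sqrt V+t^2\lambda_1/2+3\eta .$$

Noncoverage therefore implies one of three events:

- the event in (C.4);
- $z(\sqrt V-\mathrm{se}_u)>\eta$, which implies $V-\mathrm{se}_u^2>\eta^2/z^2$;
- $z^2(\lambda_1-\|\Psi\|)/2-\epsilon_M>\eta$.

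By Steps 1–3, the limiting noncoverage probability is at most $2\Phi(-t)+4\delta/\eta^2+36\delta^2z^4/\eta^4$. Let $\delta\downarrow0$ and then $t\uparrow z$. ∎

**Proof of Proposition 2.1.** Let $\mathbf M$ be the table of cell sizes. Since $\|\Psi_e\|_4=O(M_e)$, Hölder's inequality gives

$$\mathbb E\|\Psi\|^4\le\mathbb E\operatorname{tr}\{(\Psi\Psi')^2\}=O\big(\operatorname{tr}\{(\mathbf M\mathbf M')^2\}\big)=O\big(\|\mathbf M\|^2\|\mathbf M\|_F^2\big).$$

By Schur's test, $\|\mathbf M\|\le\max_cM_c$. Also $\|\mathbf M\|_F^2\le\sum_cM_c^2$. The bound is therefore $o(\sigma^4)$. ∎

**Proof of Corollary 2.1.** Conditions (i), (ii) and (v) give $\|\hat\theta-\theta^*\|=O_p(\sigma/M)$ and $Ma'(\hat\theta-\theta^*)=-S+o_p(\sigma)$.

The difference $\hat\Psi-\Psi$ is the sum of two tables. The table of $a'(\hat L^{-1}-L^{-1})R_im_i(\theta^*)$ has half-width $o_p(\sigma)$ by (ii) and (v). By (iii), the other table has entries bounded by $O_p(\sigma/M)\,b_e$, where $b_e=\sum_{i\in e}b_i$ and $\|b_e\|_2=O(M_e)$. Because $\|v_e\|\ge1$, both its squared standard error and its squared Frobenius norm are at most

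$$O_p(\sigma^2/M^2)\sum_{e,e'}b_eb_{e'}|\langle v_e,v_{e'}\rangle|,$$

which is $o_p(\sigma^2)$ by (iv). Since $\mathrm{hw}_u$ is a norm, $\mathrm{hw}_u(\hat\Psi)=\mathrm{hw}_u(\Psi)+o_p(\sigma)$. Apply Theorem 2.2. ∎

### C.2 Proofs for Section 3

For a symmetric matrix $X$, let $X_+$ be its positive part. Let $\sqrt\omega$ be the vector with entries $\sqrt{\omega_e}$.

**Lemma C.2.** *For every $\kappa'<\kappa$ there is $t'<\infty$ such that, for infinitely many $M$, some cell-by-cluster matrix $F$ satisfies*

$$F_{ec}=0\text{ unless }e\ni c,\qquad\operatorname{tr}(FF'-I)_+\le t',\qquad\|F'\sqrt\omega\|^2\ge\kappa' .$$

**Proof.** Choose $\eta>0$ with $\kappa'+2\eta<\kappa$. Let $P=\operatorname{diag}(p_c)$, and define

$$k_M(t)=\min_Q\Big\{\sum_e\frac{2\omega_e}{1+Q_{gh}}+t\,\|P^{1/2}QP^{1/2}\|\Big\}. \tag{C.6}$$

The minimum is over correlation matrices $Q$ indexed by clusters. These are the Gram matrices of unit vectors, and $\|P^{1/2}QP^{1/2}\|=\varepsilon(u)\ge\max_cp_c$.

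There is a $t$ with $k_M(t)>\kappa'+2\eta$ for infinitely many $M$. If not, there would be $t_M\to\infty$ with $k_M(t_M)\le\kappa'+2\eta$ eventually, and the minimizers would have $\varepsilon\to0$. Replace each minimizer $Q$ by $(1-\varepsilon^{1/4})Q+\varepsilon^{1/4}I$. This does not increase $\varepsilon$, and it makes $1+r_e\ge\varepsilon^{1/4}$. It multiplies the first term of (C.6) by at most $1+o(1)$. The resulting sequence is diffuse, which contradicts (3).

Fix such a $t$ and such an $M$. For the first term of (C.6), use

$$\frac2{1+r}=\sup_{\beta}\{4\beta-2\beta^2(1+r)\}.$$

The second term is the maximum of $\operatorname{tr}(P^{1/2}\Gamma P^{1/2}Q)$ over $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le t$. Put $A=\sum_e\omega_e\beta_e^2(\mathbf 1_g+\mathbf 1_h)(\mathbf 1_g+\mathbf 1_h)'$, where $\mathbf 1_c$ is a coordinate vector. The resulting objective is concave in $(\beta,\Gamma)$ and affine in $Q$, and the correlation matrices form a compact convex set. By Sion's minimax theorem, some $(\beta,\Gamma)$ satisfies

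$$4\sum_e\omega_e\beta_e-\max_Q\operatorname{tr}\{(A-P^{1/2}\Gamma P^{1/2})Q\}>\kappa'+2\eta .$$

By semidefinite duality, the maximum equals $\sum_c\nu_c$ for some diagonal matrix $\nu\succeq A-P^{1/2}\Gamma P^{1/2}$. In particular $\nu_c\ge-p_c\Gamma_{cc}$. Replace $\nu_c$ by $\max(\nu_c,0)+\eta p_c$. This raises the sum by at most $t\max_cp_c+\eta$, which is at most $2\eta$ for large $M$.

Set $F_{ec}=\sqrt{\omega_e}\,\beta_e/\sqrt{\nu_c}$ for $e\ni c$. Then

$$F'F=\nu^{-1/2}A\nu^{-1/2}\preceq I+\nu^{-1/2}P^{1/2}\Gamma P^{1/2}\nu^{-1/2}.$$

Hence $\operatorname{tr}(FF'-I)_+=\operatorname{tr}(F'F-I)_+\le t/\eta=:t'$. Finally, since $x^2/\nu_c\ge2x-\nu_c$,

$$\|F'\sqrt\omega\|^2=\sum_c\frac{(\sum_{e\ni c}\omega_e\beta_e)^2}{\nu_c}\ge4\sum_e\omega_e\beta_e-\sum_c\nu_c\ge\kappa'.\qquad∎$$

**Proof of Theorem 3.1.**

*Part (1).* On $\mathcal P_M(K)$ we have $\Lambda\le K^2\|\sum_cp_cu_cu_c'\|_F^2\le K^2\varepsilon(u)\to0$. Moreover,

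$$\Big\|\sum_e\omega_ev_e\Big\|^2\le\Big\|\sum_e\omega_ev_ev_e'\Big\|\le\frac{8\,\varepsilon(u)}{\min_e(1+r_e)^2}\to0. \tag{C.7}$$

The table $\omega$ has norm at most $\max_cM_c/M\to0$, so $\mathrm{hw}_u(\omega)\to0$. Apply Theorem 2.2 to $\Psi=Y-\theta\omega$. Replacing $\theta$ by $\hat\theta$ changes the half-width by at most $|S|\,\mathrm{hw}_u(\omega)=o_p(\sigma)$.

*Part (2).* The idea is to hide extra cluster-level noise behind randomly drawn means. Yap (2026) uses a rank-one exchange between mean and covariance to rule out consistent quadratic estimators.

Suppose $b<1+\phi(\kappa'-1)$ for some $\kappa'\in(0,\kappa)$. Take $F$ and the subsequence from Lemma C.2. Treat tables as vectors, and let $D=\operatorname{diag}(\sqrt{M_e})$. The benchmark covariance is $\Sigma=\Sigma_0+D^2$, where $\Sigma_0$ comes from $\zeta$. Define

$$\Omega=\Sigma_0+DFF'D,\qquad V=\mathbf 1'\Omega\mathbf 1\ge\sigma^2+M(\kappa'-1).$$

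For every $\mu$, the law $N(\mu,\Omega)$ satisfies Assumption 1, with one additional normal shock per cluster. That shock contributes

$$M(F'\sqrt\omega)_c^2\le(1+t')M_c\le4(1+t')p_c\sigma^2$$

to $\mathbb E\Delta_c^2$. Also $V\ge\min(1,\kappa')\sigma^2$. All these laws therefore lie in a single class $\mathcal P_M(K')$.

Give the mean the prior $\mu=\mu^0+U\,\Omega\mathbf 1/\sqrt V$. Here $\mu^0\sim N(0,D(I-FF')_+D)$ and $U\sim N(0,k^2)$ are independent, and $k$ is fixed. The marginal law of $Y$ is $N(0,\Sigma+R)$, where

$$R=D(FF'-I)_+D+k^2\,\Omega\mathbf 1\mathbf 1'\Omega/V .$$

Since $\Sigma\succeq D^2$ and $\Omega\preceq(1+t')\Sigma$, we have $\operatorname{tr}(\Sigma^{-1}R)\le t'+k^2(1+t')$. The Kullback–Leibler divergence of this marginal law from the benchmark is at most half this trace, so it is bounded. Events of vanishing benchmark probability thus have vanishing marginal probability. In particular, the length bound holds with probability tending to one under the mixture.

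Write the noise as $Y-\mu=Z\,\Omega\mathbf 1/\sqrt V+\epsilon^\perp$, where $Z=\mathbf 1'(Y-\mu)/\sqrt V$ is standard normal and independent of $\epsilon^\perp$. Condition on $(\mu^0,\epsilon^\perp,U+Z)$ and on any randomization. The interval is then fixed, while $\theta=\mathbf 1'Y-\sqrt VZ$ is normal with variance $Vk^2/(1+k^2)$. Average coverage under the prior is therefore at most

$$2\Phi\Big(z\sqrt{b\,\sigma^2(1+k^{-2})/V}\Big)-1+o(1).$$

We have $\liminf V/\sigma^2>b$. For large $k$, the upper limit of this bound is below $1-\alpha$, which contradicts honesty.

*Part (3).* A diagonal argument gives a diffuse $u$ that attains the infimum in (3). With $\zeta\equiv0$ we have $\sigma^2=M$, and $\sum_eY_ev_e/\sigma$ is centered normal with covariance $\sum_e\omega_ev_ev_e'$. This matrix has trace at most $\kappa+o(1)$, and its norm vanishes by (C.7). Hence $\mathrm{se}_u^2(Y)/\sigma^2\le\kappa+o_p(1)$.

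Independence of the cells gives

$$\mathbb E\|Y\|^4\le\mathbb E\operatorname{tr}\{(YY')^2\}\le3\sum_cM_c^2=o(M^2).$$

Recentering is negligible, as in part (1). ∎

### C.3 Proofs for Section 4

**Proof of Proposition 4.1.**

*Lower bound on $\kappa$.* Let $\bar u_G$ and $\bar u_H$ be the averages of the row and column vectors in any diffuse sequence. Their squared norms are at most $2\varepsilon(u)\to0$. The definition of $\rho_M$ gives

$$M^{-1}\sum_er_e\le\rho_M+\|\bar u_G\|\|\bar u_H\|.$$

By Jensen's inequality, $\kappa\ge2/(1+\rho)$.

*The proposed vectors.* I show that they are diffuse, have nonnegative coordinates, and satisfy $\min_er_e\ge\rho-o(1)$. In case (i), take coordinate vectors, for which this is immediate.

In case (ii), fix a cell $(g,h)$. Let $m_1$ be $1/\ell$ times the sum, over lengths $2,\dots,\ell$, of the endpoint laws of walks whose first step is $g\to h$. Define $m_2$ in the same way for $h\to g$. Each measure has mass $1-1/\ell$. Conditioning on the first step gives

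$$P_g\ge\frac{m_1+(d_G-1)m_2}{d_G},\qquad P_h\ge\frac{(d_H-1)m_1+m_2}{d_H}.$$

By the Cauchy–Schwarz inequality at each endpoint, $r_e=\sum_c\sqrt{P_g(c)P_h(c)}\ge(1-1/\ell)\rho$. Vectors of clusters more than $2\ell$ steps apart are orthogonal. Hence $\varepsilon(u)\le\max(d_G,d_H)^{2\ell+1}\max_cp_c\to0$.

In both cases it follows that $\kappa=2/(1+\rho)$, and $I_u$ is honest by Theorem 3.1(1).

*Length.* Let $s_G^2$ and $s_H^2$ be the variances of the row and column effects, so that $\sigma^2=M+Gd_G^2s_G^2+Hd_H^2s_H^2$. We have

$$\mathbb E\,\mathrm{se}_u^2(Y)=\sum_e\|v_e\|^2+s_G^2\sum_g\Big\|\sum_{e\ni g}v_e\Big\|^2+s_H^2\sum_h\Big\|\sum_{e\ni h}v_e\Big\|^2 .$$

The first sum is at most $M(\kappa+o(1))$. Let $\tilde u_g$ be the average of $u_h$ over the cells in row $g$. Because all coordinates are nonnegative,

$$\Big\|\sum_{e\ni g}v_e\Big\|\le\frac{d_G\|u_g+\tilde u_g\|}{1+\rho-o(1)}.$$

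Also $G^{-1}\sum_g\|\tilde u_g\|^2\le\rho_M^2+\|\bar u_H\|^2\le\rho^2+o(1)$. By Minkowski's inequality, the sum over rows is at most $Gd_G^2(1+o(1))$. Columns are treated in the same way. Therefore

$$\mathbb E\,\mathrm{se}_u^2(Y)/\sigma^2\le1+\phi(\kappa-1)+o(1).$$

The benchmark covariance is nonnegative with constant row sums, so $\|\Sigma\|=\sigma^2/M$. By (C.7), the covariance of the Gaussian vector $\sum_eY_ev_e$ has norm $o(\sigma^2)$. Hence $\mathrm{se}_u^2(Y)=\mathbb E\,\mathrm{se}_u^2(Y)+o_p(\sigma^2)$.

It remains to show that $\|Y\|=o_p(\sigma)$. The cell noise was handled in Theorem 3.1(3). By the trace bound in the proof of Proposition 2.1, the norm of the table of row effects has fourth moment at most $3s_G^4d_Gd_HM\le3\sigma^4/H$. The column effects are symmetric, and recentering is negligible as before. ∎
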